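# Home Care Admission by Address: The Price of a Fixed Catchment Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** A home care provider can decide on each referral in light of the nurse's current caseload, or it can fix a catchment area for each service type and admit by address. We determine how much the second approach can lose in the single-nurse model of Khorasanian, Patrick and Sauré, measuring a policy by its long-run savings over rejecting every referral. With $K$ service types, fixed cost weights and wait-time targets, and patients within a quarter of a shift of the depot, the worst-case ratio between the optimal policy and the best catchment is $\Theta(K^{3/8})$. The upper bound does not depend on the number of regions, the referral rates, the care patterns or the distributions of the number of visits. It is a constant when the service times are comparable. The shape of the catchment matters, since circles around the depot can lose an unbounded factor with a single service type. We also obtain a guarantee for a policy that never diverts a visit.

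## 1 Introduction

A home care provider that accepts a referral commits to a series of visits without knowing how many there will be. The nursing time these visits consume depends on the other patients, because a home near the current route is cheap to add. A good admission decision may therefore depend on the location of everyone under care.

Khorasanian et al. (2024) model this problem as a Markov decision process and derive a policy from an approximate linear program. For each service type, their policy accepts all referrals inside one circle around the depot and rejects all referrals outside a second circle. It consults the caseload only in the ring between the two. They suggest using the circles to size the coverage areas of nurses.

This raises a question. Suppose that the ring is removed, so that admission never depends on the caseload, but the accepted area may have any shape. How much of the value of optimal dynamic admission survives?

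### 1.1 Our contribution

We answer the question up to a constant factor. A fixed catchment always retains a fraction of order $K^{-3/8}$ of the optimal savings (Theorem 1), and on some instances no catchment retains more (Theorem 2). Service types with comparable service times count only once. Hence the loss is bounded by a constant when visits last between 15 and 60 minutes, however many types and regions there are.

The catchments that attain the bound are bands around a curve. Adding a cap on the caseload gives a policy that needs neither diversions nor overtime. In contrast, circular catchments admit no bound in terms of $K$ (Proposition 2). To our knowledge, these are the first worst-case bounds for admission by address in this model.

### 1.2 Related literature

Dynamic admission in home care has also been studied by Bennett and Erera (2011), Demirbilek et al. (2019), and Cire and Diamant (2022), who design state-dependent heuristics. For reusable resources, static admission and pricing rules have constant-factor guarantees (Levi and Radovanović 2010, Besbes et al. 2022). In those models, the capacity that a customer uses does not depend on who else is present.

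The closest result is by MacRury et al. (2026), who build on the a priori tours of Shmoys and Talwar (2008). They accept a request if it lies near a sampled backbone, and prove a competitive ratio of $2+\sqrt2$ for tour length plus rejection penalties. Their problem has one tour and no shift limit, and a ratio of costs does not imply a ratio of savings. We use the same idea of a backbone with out-and-back detours. Theorem 2 shows that, for savings under a shift limit, no rule based on addresses has a constant ratio, even in the plane. Adaptivity gaps for stochastic orienteering (Bansal and Nagarajan 2015) concern random job durations at known locations, and do not cover admission of random arrivals.

Several of our tools have precedents. Lemma EC.1 is a variant of the multiscale flatness estimates of Dorronsoro (1985) and Jones (1990). Counting coarse descriptions of paths is standard for greedy lattice animals (Cox et al. 1993). Sharing a quadratic budget for bending among scales underlies the exponent $3/4$ in critical last passage percolation (Ganguly et al. 2024, Baslingker et al. 2026). The latter paper also applies Jensen's inequality to an exponential sum, as we do. Those papers study an optimal path in a homogeneous environment, whereas we compare two classes of policies under arbitrary demand. Our recursive instance is in the tradition of the online Steiner tree bounds of Imase and Waxman (1991) and Alon and Azar (1993).

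### 1.3 Paper structure

Section 2 defines the problem. Section 3 builds policies from a backbone curve. Section 4 states the two theorems and explains the exponent. Section 5 treats circular catchments and remote regions, and Section 6 concludes. The theorems are proved in Sections EC.1 and EC.2 of the electronic companion, which follows the references.

## 2 Problem description

We use the model of Khorasanian et al. (2024) with Poisson referrals, but with long-run average cost in place of discounted cost.

The depot is at the origin, which is a vertex of a square grid. Region $l$ is a grid cell represented by its center $x_l$. Travel times $d_{ll'}$ are Manhattan distances, with index $0$ for the depot. Service type $k\in\{1,\dots,K\}$ has a service time $e_k>0$, a gap of $h_k\ge1$ days between visits, a wait-time target $T_k$, and a bounded random number of visits $\hat J_k\ge1$. The daily number of type-$k$ referrals from region $l$ is Poisson with mean $\lambda_{kl}$. All arrival counts and numbers of visits are independent.

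Each morning, every new referral is either rejected, at cost $\zeta^r e_k\mathbb E[\hat J_k]$, or given a first visit on one of the $T_k$ days starting with the current one. Whether another visit is needed is learned at each visit. A visit that is due is either served by the nurse or diverted at cost $\zeta^z e_k$. The nurse's tour from the depot, including service, may last at most the shift length $\chi$ plus overtime $\chi'$. Overtime and travel cost $\zeta^u\ge0$ and $\zeta^q\ge0$ per unit of time. We assume that

$$
d_{0l}\le\frac\chi4,\quad e_k\le\frac\chi4,\quad \chi'\le\chi,\quad 2\zeta^q d_{0l}\le\frac{\zeta^r e_k}{2},\quad \theta:=\frac{\zeta^z}{\zeta^r}>1. \tag{1}
$$

The parameter ranges in the experiments of Khorasanian et al. satisfy (1).

Let $\bar T=\max_k T_k$, let $N_h$ be the number of distinct values of $h_k$, and let $\mu_{kl}=\lambda_{kl}\mathbb E[\hat J_k]$. Let $\kappa$ be the number of distinct values of $\lceil\log_2(e_k/\chi)\rceil$. Then

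$$\kappa\le\min\{K,\ 2+\log_2(e_{\max}/e_{\min})\}.$$

We choose the time unit so that $\chi=1/2$. All regions then lie in the Manhattan ball $\Omega$ of radius $1/8$, and every tour has length at most 1. The symbols $|\cdot|$ and $\operatorname{dist}$ are Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Policies and their benefit

The system starts empty. The *benefit* $B(\pi)$ of a policy is the lower limit of its expected average daily savings relative to rejecting every referral. We compare benefits because, under heavy demand, unavoidable rejections push every ratio of costs toward one.

Let $H_t$ be the service time due on day $t$ and $V_t$ the part served by the nurse. Let $u_t$ and $q_t$ be the overtime and travel time. Acceptance is independent of the referral's own number of visits, and stays are bounded. Therefore

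$$
B(\pi)=\liminf_{t\to\infty}\frac1t\sum_{i\le t}\mathbb E\big[\zeta^r\big(H_i-\theta(H_i-V_i)\big)-\zeta^u u_i-\zeta^q q_i\big]. \tag{2}
$$

A *catchment policy* fixes numbers $a_{kl}\in[0,1]$ and accepts each type-$k$ referral from region $l$ independently with probability $a_{kl}$. Its scheduling, diversion and routing decisions are unrestricted. We write $B^*$ for the supremum of $B$ over all nonanticipative policies and $B^c$ for the supremum over catchment policies. By (2), $B^*$ is at most $\zeta^r$ times the supremum of $\mathbb E[V_t]$ over policies and days.

### 2.2 Candidates

Give every referral a number of visits, whether or not it is accepted. Call a referral a *candidate* for day $t$ if some admissible first-visit day would place one of its visits on day $t$. A referral is a candidate for at most $T_k\hat J_k$ days. By Poisson thinning, the numbers of candidates for a given day are independent Poisson variables across $(k,l)$, with means $m_{kl}\le\bar T\mu_{kl}$.

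We will use the identity

$$
\mathbb E[Xg(X)]=m\,\mathbb E[g(X+1)]\qquad\text{for }X\sim\text{Poisson}(m). \tag{3}
$$

## 3 Policies built on a backbone

The next proposition turns demand that lies near a short curve into a policy.

**Proposition 1.** *Let $f$ be a polygonal curve in $\Omega$ of length at most 1. Suppose that $0\le\nu_{kl}\le\bar T\mu_{kl}$ and*

$$\sum_{kl}\nu_{kl}\big(e_k+\operatorname{dist}(x_l,f)\big)\le A,$$

*where $A\ge1$. Put $\Phi=\sum_{kl}\nu_{kl}e_k$. Then:*

*(a) $B^c\ge c\,\zeta^r\Phi/(A\max\{\theta,\bar T\})$.*

*(b) Some policy without diversions or overtime has benefit at least $c\,\zeta^r\Phi/(A\bar TN_h)$.*

*Proof.* Fix a polygonal curve in $\Omega$ that passes within Manhattan distance $1/64$ of every point of $\Omega$. Cut this curve and $f$ into at most $C$ arcs of Manhattan length at most $1/32$. Assign each region $l$ to a nearest arc. Its Manhattan distance $\rho_l$ from that arc satisfies

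$$\rho_l\le\min\{1/64,\ \sqrt2\operatorname{dist}(x_l,f)\}.$$

Keep one arc whose regions contribute at least $\Phi/C$, and set $\nu_{kl}=0$ for all other regions.

Give a visit the *size* $e_k+2\rho_l$, which is at most $5/32$. Reaching the arc, following it and returning to the depot take at most $9/32$. Hence any visits of total size at most $7/32$ can be served within the shift by out-and-back detours from the arc.

For (a), let $\alpha=1/(192A\max\{\theta,\bar T\})$ and $a_{kl}=\alpha\nu_{kl}/\mu_{kl}$, with $0/0=0$. Book each first visit on the day of arrival. If the day's visits have total size at most $7/32$, serve them along a shortest tour. Otherwise divert them all.

After a bounded initial period, the numbers of visits due are independent Poisson variables with means $\alpha\nu_{kl}$. Their expected total size is at most $3\alpha A$. A visit is diverted only if the other visits have total size above $1/16$. By (3) and Markov's inequality,

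$$\mathbb E[H_t-V_t]\le48\alpha A\,\mathbb E[H_t]\le\mathbb E[H_t]/(4\theta).$$

A shortest tour is no longer than separate round trips, so (1) gives $\zeta^qq_t\le\zeta^rH_t/2$. By (2), the benefit is at least $\zeta^r\mathbb E[H_t]/4\ge\zeta^r\alpha\Phi/(4C)$.

For (b), keep only the value $h$ of the care pattern that contributes most, which loses at most a factor $N_h$. Take $\alpha=1/(192A\bar T)$ and declare a referral *eligible* with probability $\alpha\nu_{kl}/\mu_{kl}$. Accept all of the day's eligible referrals, for a visit that day, if they and the follow-up visits due have total size at most $7/32$. Otherwise reject them all.

The follow-up visits belong to patients who were served together $h$ days earlier. By induction, the total size never exceeds $7/32$. The patients present are a subset of those who would be present if every eligible referral were accepted. The estimate in (a) therefore shows that an eligible referral is rejected with probability at most $1/4$. Travel again costs at most half of the savings, and (b) follows. ∎

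## 4 The worst-case price of a catchment

**Theorem 1.** *Assume (1). Let $W$ be the expected service time delivered by the nurse on a given day under any feasible schedule, even one that knows all future referrals and their numbers of visits. Then*

$$B^c\ge\frac{c\,\zeta^rW}{\max\{\theta,\bar T\}\,\kappa^{3/8}},\qquad\text{and hence}\qquad B^*\le C\max\{\theta,\bar T\}\,\kappa^{3/8}B^c.$$

*Moreover, some policy without diversions or overtime has benefit at least $cB^*/(\bar TN_h\kappa^{3/8})$.*

**Theorem 2.** *For every $\theta>1$ there is $c_\theta>0$ such that the following holds. For all $K\ge1$ and $\bar T\ge1$, some instance satisfying (1), with $K$ service types and all wait-time targets equal to $\bar T$, has $B^*>0$ and*

$$B^*\ge c_\theta K^{3/8}B^c.$$

Thus, for fixed $\theta$ and $\bar T$, the worst-case value of $B^*/B^c$ is $\Theta(K^{3/8})$.

The exponent has an informal explanation. Write $K=n^8$, and suppose that some service type contributes one patient to each stretch of length $s$ of the tour. Different types act at different scales and share the extra length available for bending the tour. Each type can therefore spend about $sn^{-8}$ per stretch.

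A sideways displacement $y$ over a distance $x$ costs about $y^2/x$. The allowance lets the nurse move across a corridor of length $s$ and width $sn^{-4}$. It also lets the nurse make one spike of base $sn^{-2}$ and height $sn^{-5}$. The corridor holds $n^2\cdot n=n^3$ positions for such a spike.

A dynamic policy goes to the position where a patient appears, and then recruits shorter visits along the new route. A fixed backbone must choose its position in advance, and so collects a fraction $n^{-3}$ of the demand. Detours do not help much: detours of length $sn^{-5}$ to a further fraction $n^{-3}$ already use the whole allowance. The loss is $n^3=K^{3/8}$.

## 5 Circular catchments and remote regions

Call a catchment *circular* if $a_{kl}$ depends on $l$ only through $d_{0l}$. The next proposition shows that Theorem 1 needs both the freedom of shape and some slack in the shift.

**Proposition 2.** *Let $K=1$, $\bar T=1$ and $\theta=2$.*

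*(a) For every $e_1\le\chi/4$, there is an instance satisfying (1) in which $B^c$ is at least $\chi/(64e_1)$ times the benefit of every circular catchment policy.*

*(b) If the condition $d_{0l}\le\chi/4$ is weakened to $2d_{0l}+e_1\le\chi$, then $B^*/B^c$ is unbounded.*

*Proof.* Take $\hat J_1=1$ and $\chi'=\zeta^q=0$. In both instances below, a tour can serve only one region. Let the accepted counts $X_l$ of a catchment policy have means $\nu_l$, with sum $\nu$. Since $\mathbb E\sum_l(X_l-\nu_l)^2=\nu$, we have $\mathbb E\max_lX_l\le\max_l\nu_l+\sqrt\nu$. By (2), the benefit is at most

$$\zeta^re_1\big(2\max_l\nu_l+2\sqrt\nu-\nu\big). \tag{4}$$

For (a), take a grid side $g<2e_1$ that divides $1/8$. Put referral rate $1/(32e_1)$ at $(1/8-g/2,\,g/2)$ and at its three images under quarter turns. Serving two of these regions takes at least $1/2-g+2e_1>\chi$. A circular catchment has $\nu_l=\nu/4$ in each, so (4) is at most $2\zeta^re_1$.

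Now accept from only one of the four regions, and divert everything on days when the service time exceeds $1/4$. By (3) and Markov's inequality, at most a quarter of the expected service time is diverted. The benefit is at least $\zeta^r/64$, which proves (a).

For (b), given $M$, choose a small $\eta>0$ and a fine grid with $M$ regions at distance $(\chi-\eta)/2$ from the depot and more than $\eta$ apart. Give each referral rate 1, and let $e_1=\eta/M$. Then (4) is at most $3\zeta^re_1$. Accepting up to $M$ referrals from each day's busiest region earns $\zeta^re_1\mathbb E\min\{M,Y\}$, where $Y$ is the maximum of $M$ independent Poisson(1) variables. This expectation tends to infinity with $M$. ∎

The demand in (a) is invariant under quarter turns, so a good catchment may have to break the symmetry of the data. Part (a) does not bound the policy of Khorasanian et al. when its state-dependent ring is nonempty.

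## 6 Conclusions and suggestions for future research

The worst-case price of admission by address grows as the $3/8$ power of the number of service-time scales. Uncertainty in the number of visits does not raise this order: the policies of Proposition 1 use only its mean, and the instance of Theorem 2 has deterministic stays. That instance also needs service times of very different magnitudes. When service times are comparable, consulting the caseload at admission gains at most a constant factor.

Our constants are large, so the results describe orders of growth and do not predict percentage gaps in practice. Open directions include (i) the best constant for one service type, (ii) the sharp dependence on $\theta$ and $\bar T$, (iii) a polynomial-time construction of a backbone attaining Theorem 1, and (iv) catchments for several nurses.

## References

Alon, N., Y. Azar (1993). On-line Steiner trees in the Euclidean plane. *Discrete & Computational Geometry* 10.

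Bansal, N., V. Nagarajan (2015). On the adaptivity gap of stochastic orienteering. *Mathematical Programming* 154.

Baslingker, J., D. Spivak, B. Virág (2026). The shape function of last passage percolation up to constants. arXiv:2611.24319.

Bennett, A. R., A. L. Erera (2011). Dynamic periodic fixed appointment scheduling for home health. *IIE Transactions on Healthcare Systems Engineering* 1.

Besbes, O., A. N. Elmachtoub, Y. Sun (2022). Static pricing: Universal guarantees for reusable resources. *Operations Research* 70.

Cire, A. A., A. Diamant (2022). Dynamic scheduling of home care patients to medical providers. *Production and Operations Management* 31.

Cox, J. T., A. Gandolfi, P. S. Griffin, H. Kesten (1993). Greedy lattice animals I: Upper bounds. *Annals of Applied Probability* 3.

Demirbilek, M., J. Branke, A. Strauss (2019). Dynamically accepting and scheduling patients for home healthcare. *Health Care Management Science* 22.

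Dorronsoro, J. R. (1985). A characterization of potential spaces. *Proceedings of the American Mathematical Society* 95.

Ganguly, S., V. Ginsburg, K. Nam (2024). Last passage percolation in hierarchical environments. arXiv:2411.08018.

Imase, M., B. M. Waxman (1991). Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics* 4.

Jones, P. W. (1990). Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae* 102.

Khorasanian, D., J. Patrick, A. Sauré (2024). Dynamic home care routing and scheduling with uncertain number of visits per referral. *Transportation Science* 58(4). arXiv:2403.11410.

Levi, R., A. Radovanović (2010). Provably near-optimal LP-based policies for revenue management in systems with reusable resources. *Operations Research* 58.

MacRury, C., T. Miyake, A. Toriello (2026). Single sample prophet inequalities for the prize-collecting traveling salesman. arXiv:2612.40366.

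Shmoys, D., K. Talwar (2008). A constant approximation algorithm for the a priori traveling salesman problem. *Proceedings of IPCO*.

# Electronic Companion

## EC.1 Proof of Theorem 1

The tour of a dynamic policy is fitted to the patients who happen to be present, so little *expected* demand need lie near it. We quantify this effect in five steps.

*Step 1:* Bound the total bending of a tour over all scales.

*Step 2:* Cut the tour into nearly straight pieces.

*Step 3:* Cover the pieces by boxes taken from a short list.

*Step 4:* Compare the candidates on the tour with the expected demand near it.

*Step 5:* Extract a backbone and apply Proposition 1.

A *loop* is a 1-Lipschitz map $f:\mathbb R\to\mathbb R^2$ that vanishes outside $[0,1]$. Joining the stops of a feasible tour by straight segments gives a loop with image in $\Omega$. We write $f^r$ for the set of points within distance $r$ of the image.

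A *scale* is a number $2^i$ with $i\in\mathbb Z$. A *dyadic interval* has the form $I=[is,(i+1)s]$, where $s$ is a scale and $i\in\mathbb Z$. Its neighbors of the same length are $I^-$ and $I^+$. Let $v_I$ be the average of $f'$ over $I$. For a scale $\tau\le|I|$, put

$$D(I,\tau)=\sup\{|f(t)-f(u)-(t-u)v_I|:\ t,u\in I,\ |t-u|\le\tau\}.$$

Note that $D(I,\tau)\le2\tau$.

### EC.1.1 Step 1

**Lemma EC.1.** *For every loop there are numbers $\mathcal E(\tau)\ge0$, indexed by scales, with $\sum_\tau\mathcal E(\tau)\le288$ and the following properties.*

*(a) $\sum_{I\in\mathcal I}D(I,\tau)^2\le\tau\mathcal E(\tau)$ for every family $\mathcal I$ of non-overlapping dyadic intervals of length at least $\tau$.*

*(b) $\tau\sum_{|I|=\tau}|v_I-v_{I^-}|^2\le\mathcal E(\tau)$.*

*Proof.* Expand $f'=\sum_Qb_Q\varphi_Q$ in the orthonormal Haar basis of $L^2(\mathbb R)$, with $b_Q\in\mathbb R^2$. Let $\varepsilon(r)=\sum_{|Q|=r}|b_Q|^2$, so that $\sum_r\varepsilon(r)\le1$. Let $\varepsilon_I(r)$ be the same sum restricted to $Q\subseteq I$. Put $\omega(\tau,r)=\min\{\tau/r,r/\tau\}^{1/2}$, whose sum over either scale is below 6. Define

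$$\mathcal E(\tau)=48\sum_r\omega(\tau,r)\varepsilon(r).$$

On $I$ we have $f'-v_I=\sum_{Q\subseteq I}b_Q\varphi_Q$. If $|t-u|\le\tau$, then $\int_u^t\varphi_Q$ is nonzero for at most two intervals $Q$ of each length $r$. Its absolute value is at most $\min\{\tau,r\}/\sqrt r=\sqrt\tau\,\omega(\tau,r)$. By the Cauchy–Schwarz inequality,

$$D(I,\tau)^2\le4\tau\Big(\sum_r\omega(\tau,r)\sqrt{\varepsilon_I(r)}\Big)^2\le24\tau\sum_r\omega(\tau,r)\varepsilon_I(r).$$

Summing over $\mathcal I$ gives (a).

For $|I|=\tau$, the vector $v_I$ is the value on $I$ of $\sum_{|Q|>\tau}b_Q\varphi_Q$. The terms with $|Q|=r$ form a step function whose squared jumps sum to at most $8\varepsilon(r)/r$. Minkowski's inequality and then Cauchy–Schwarz give

$$\tau\sum_{|I|=\tau}|v_I-v_{I^-}|^2\le8\Big(\sum_{r>\tau}\omega(\tau,r)\sqrt{\varepsilon(r)}\Big)^2\le\mathcal E(\tau).\qquad∎$$

### EC.1.2 Step 2

Let $n$ be the least power of two with $n\ge2$ and $n^8\ge\kappa$. Then $n^3\le8\kappa^{3/8}$. Let $\mathcal D_s$ be the set of dyadic intervals of length $s$ that meet $(0,1)$.

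**Lemma EC.2.** *For every loop there are positive integers $P_I$ such that, for every dyadic interval $I$ of length $s$:*

*(i) $|f(t)-f(u)-(t-u)v_I|\le sn^{-4}$ whenever $t,u\in I$ and $|t-u|\le s/P_I$.*

*(ii) $|f(t)-f(u)-(t-u)v_I|\le3sn^{-5}$ whenever $t\in I$, $u\in\mathbb R$ and $|t-u|\le s/(n^2P_I)$.*

*(iii) $|v_I-v_{I^-}|\le P_In^{-4}$.*

*Moreover, put $N_s(f)=\sum_{I\in\mathcal D_s}P_I$. If $S$ is a set of at most $n^8$ scales, none exceeding $n^8$, then*

$$\sum_{s\in S}sN_s(f)\le Cn^8. \tag{EC.1}$$

*Proof.* Let $p_I$ be the least $p\in\{1,2,4,\dots\}$ such that

$$D(I,s/p)\le sn^{-4}\quad\text{and}\quad D\big(I,s/(n^2p)\big)\le sn^{-5}.$$

If $p_I>1$, one of the conditions fails at $p_I/2$. Choose a failing condition, and let $\tau=2s/p_I$ or $\tau=2s/(n^2p_I)$ accordingly. In both cases,

$$|I|\,p_I\le2n^8D(I,\tau)^2/\tau. \tag{EC.2}$$

Fix $\tau$ and one of the two conditions, and consider the intervals assigned to this pair. For these, $|I|p_I$ is a fixed multiple of $|I|^2$. Their lengths are bounded by (EC.2), so each lies in a maximal one, and the maximal ones do not overlap. The squared lengths of all dyadic subintervals of $I$, including $I$, sum to $2|I|^2$. Thus (EC.2) and Lemma EC.1(a), applied to the maximal intervals, bound the sum of $|I|p_I$ for this pair by $4n^8\mathcal E(\tau)$. Summing over all pairs gives

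$$\sum_{I:\,p_I>1}|I|\,p_I\le Cn^8. \tag{EC.3}$$

Now define

$$P_I=\max\big\{p_{I^-},\ p_I,\ p_{I^+},\ \lceil n^4|v_I-v_{I^-}|\rceil,\ \lceil n^4|v_I-v_{I^+}|\rceil\big\}.$$

Properties (i) and (iii) are immediate, as is (ii) for $u\in I$. If $u\in I^\pm$, split the increment at the common endpoint. The error is then at most

$$2sn^{-5}+|v_I-v_{I^\pm}|\,\frac{s}{n^2P_I}\le3sn^{-5}.$$

Finally, $\lceil x\rceil\le2+x^2$ gives

$$P_I\le2+\sum_{I'\in\{I^-,I,I^+\}}p_{I'}\mathbf 1\{p_{I'}>1\}+n^8\big(|v_I-v_{I^-}|^2+|v_I-v_{I^+}|^2\big).$$

Multiply by $s$ and sum over $I\in\mathcal D_s$ and $s\in S$. The first term contributes $2\sum_{s\in S}\max\{1,s\}\le6n^8$. The other terms contribute at most $Cn^8$, by (EC.3) and Lemma EC.1(b). ∎

### EC.1.3 Step 3

**Lemma EC.3.** *There is an absolute constant $C_0$ with the following property. For each scale $s$ and integer $N\ge1$, there is a list $\mathcal G(s,N)$ of at most $C_0^N$ families, each consisting of at most $n^3N$ rectangles, called boxes. If a loop has $N_s(f)=N$, then for some family in the list, the boxes that are contained in $f^{16sn^{-5}}$ cover the image of $f$.*

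*Proof.* Cut each $I\in\mathcal D_s$ into $P_I$ equal *pieces*. The *code* of $f$ records:

- the integers $P_I$;
- a point $\hat v_I\in n^{-4}\mathbb Z^2$ nearest to each $v_I$;
- for each piece, with left endpoint $t_0$, a point $\hat y\in sn^{-4}\mathbb Z^2$ nearest to $f(t_0)$.

We count codes from left to right. There are at most $2^N$ choices for the integers. The slope to the left of 0 is zero. Given $\hat v_{I^-}$, property (iii) leaves at most $(2P_I+5)^2\le49^{P_I}$ choices for $\hat v_I$. By (i), every $t$ in a piece satisfies

$$|f(t)-\hat y-(t-t_0)\hat v_I|\le3sn^{-4}. \tag{EC.4}$$

The first $\hat y$ is zero. The next one always lies within $4sn^{-4}$ of $\hat y+(s/P_I)\hat v_I$, which leaves at most 81 choices. Hence there are at most $C_0^N$ codes, with $C_0=2\cdot49\cdot81$.

By (EC.4), the image of a piece lies in a rectangle determined by the code. It has length $|\hat v_I|s/P_I+6sn^{-4}$ in the direction of $\hat v_I$, taken horizontal if $\hat v_I=0$, and width $6sn^{-4}$. Divide its length into $n^2$ equal parts and its width into $n$ equal parts. The resulting boxes, over all pieces, form the family of the code.

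Suppose that $t$ lies in a piece and $f(t)$ lies in one of that piece's boxes. Every point of this box has the form $f(t)+u\hat v_I+z$, with $|u|\le s/(n^2P_I)$ and $|z|\le12sn^{-5}$. By (ii) and $|\hat v_I-v_I|\le n^{-4}$,

$$|f(t+u)-f(t)-u\hat v_I|\le4sn^{-5}.$$

So the whole box lies in $f^{16sn^{-5}}$. ∎

### EC.1.4 Step 4

**Lemma EC.4.** *Let $\Pi$ be a Poisson process in the plane with finite mean measure $m$, possibly atomic. Let $f$ be a random loop that takes finitely many values and may depend on $\Pi$ in any way. Write $\Pi(f)$ for the number of points on its image. For every scale $s$,*

$$\mathbb E[\Pi(f)]\le3n^3\,\mathbb E\big[m(f^{16sn^{-5}})\big]+C\,\mathbb E[N_s(f)].$$

*Proof.* For a collection $U$ of boxes, let $\Pi(U)$ and $m(U)$ refer to their union, and let $|U|$ be the number of boxes. The Poisson generating function gives

$$\mathbb E\big[(3n^3)^{\Pi(U)}\big]\exp\big(-3n^3m(U)\big)\le1.$$

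Define

$$Y=\sum_{N\ge1}(6C_0)^{-N}\sum_{G\in\mathcal G(s,N)}\ \sum_{U\subseteq G}n^{-3|U|}(3n^3)^{\Pi(U)}\exp\big(-3n^3m(U)\big).$$

Then

$$\mathbb E[Y]\le\sum_{N\ge1}6^{-N}(1+n^{-3})^{n^3N}\le\sum_{N\ge1}2^{-N}=1.$$

For the realized loop, take the family given by Lemma EC.3. For each point of $\Pi$ on the loop, choose a box that contains it and lies in $f^{16sn^{-5}}$. The chosen collection satisfies $|U|\le\Pi(f)\le\Pi(U)$. Keeping only its term in $Y$ gives

$$Y\ge(6C_0)^{-N_s(f)}\,3^{\Pi(f)}\exp\big(-3n^3m(f^{16sn^{-5}})\big).$$

Take logarithms and expectations. Jensen's inequality gives $\mathbb E[\ln Y]\le0$, and $\ln3>1$. ∎

### EC.1.5 Step 5

Fix the schedule and the day. We have $W\le1$, and may assume $W>0$. Let $f$ be the loop of that day's tour. It takes finitely many values, since the tour need not stop in a region twice.

Let *class $j$* consist of the types with $2^{j-1}<e_k\le2^j$. There are $\kappa$ nonempty classes. Let $\Pi_j$ be the Poisson process of the locations of class-$j$ candidates, and let $m_j$ be its mean measure. Every patient served is a candidate, so

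$$W\le\sum_j2^j\,\mathbb E[\Pi_j(f)].$$

For an absolute constant $\epsilon>0$ chosen below, take a scale $\sigma$ with

$$\frac{\epsilon W}{2n^8}<\sigma\le\frac{\epsilon W}{n^8},$$

and put $s_j=2^j/\sigma$ and $r_j=16s_jn^{-5}$. The $s_j$ are distinct scales.

If $s_j>n^8$, then $f^{r_j}\supseteq\Omega$, and hence $\mathbb E[\Pi_j(f)]\le\mathbb E[m_j(f^{r_j})]$. To the other classes, apply Lemma EC.4 with $s=s_j$, and then (EC.1). This gives

$$W\le3n^3\,\mathbb E\Big[\sum_j2^jm_j(f^{r_j})\Big]+C\sigma n^8.$$

Choose $\epsilon$ so that the last term is at most $W/2$. Then some realization of the loop, which we now fix, satisfies $\sum_j2^jm_j(f^{r_j})\ge W/(6n^3)$. Writing $j(k)$ for the class of type $k$, we obtain

$$\sum_{kl}e_km_{kl}\,\mathbf 1\{\operatorname{dist}(x_l,f)\le r_{j(k)}\}\ge\frac{W}{12n^3}.$$

Scale down the means $m_{kl}$ counted in this sum by a common factor, and set the others to zero. This yields $\nu_{kl}\le\bar T\mu_{kl}$ with $\Phi=\sum_{kl}\nu_{kl}e_k=W/(12n^3)$. Since $r_{j(k)}\le64n^3e_k/(\epsilon W)$,

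$$\sum_{kl}\nu_{kl}\operatorname{dist}(x_l,f)\le\frac{64n^3}{\epsilon W}\,\Phi\le\frac6\epsilon.$$

Proposition 1 applies with the absolute constant $A=1+6/\epsilon$. Together with $n^3\le8\kappa^{3/8}$ and the bound on $B^*$ in Section 2.1, it proves Theorem 1. ∎

## EC.2 Proof of Theorem 2

It suffices to treat $K=n^8$ for an integer $n\ge2$. Other values follow by adding types with zero referral rate and decreasing $c_\theta$, using $B^*\ge B^c$ when $K<256$. There are four steps.

*Step 1:* Construct the instance.

*Step 2:* Give a dynamic policy whose benefit is of order $\zeta^r$.

*Step 3:* Show that a single tour passes near few referral sites.

*Step 4:* Bound the benefit of every catchment policy by a multiple of $\zeta^rn^{-3}$.

### EC.2.1 Step 1

**The gadget.** Put $b=1/(16n^2)$ and $w=1/(16n^5)$. For $1\le i\le n$ and $1\le i'\le n^2$, let $y_i=4iw$ and $\xi_{i'}=3/8+4i'b$. The unit gadget has its *base* from $(0,0)$ to $(1,0)$, its *frame* $[0,1]\times[0,1/4]$, and $n^3$ *sites* $(\xi_{i'},y_i+w)$. The *track* of such a site is the polygonal path through

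$$(0,0),\ (\tfrac14,y_i),\ (\xi_{i'}-b,y_i),\ (\xi_{i'},y_i+w),\ (\xi_{i'}+b,y_i),\ (\tfrac34,y_i),\ (1,0).$$

It follows a horizontal row and makes one spike, at the site. Since $\sqrt{x^2+y^2}\le x+y^2/(2x)$, its length lies between 1 and

$$1+4y_i^2+w^2/b\le1+1/K. \tag{EC.5}$$

In coordinates $(x,y)$ centered at a site, define its *cell* as $[-b,b]\times[-w/2,w/2]$, and let $\psi(x,y)=y+(w/b)|x|$. The cells are pairwise disjoint and lie in the frame. The union of all tracks meets a cell only in the spike of its own site, where $\psi=0$. The *zone* of a site is the part of its cell where $\psi\ge w/4$. It is compact and meets no track.

A gadget of size $s$ is a copy of the unit gadget, scaled by $s$ and moved rigidly.

**The hierarchy.** Level 1 consists of one gadget of size $s_1=1/32$, with its base from $(1/32,0)$ to $(1/16,0)$.

Suppose that level $j$ has been built, that its frames are pairwise disjoint, and that they miss all zones of earlier levels. The union $\Gamma_j$ of its tracks then misses all zones of levels up to $j$. Divide $\Gamma_j$, at all vertices and intersections of tracks, into finitely many segments that meet only at endpoints. Call these *edges*.

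On every edge, place disjoint closed segments of a common length $s_{j+1}\le s_j/2$. They should cover at least a fraction $1-1/K$ of the edge and lie in its central closed part of relative length $1-1/(2K)$. These segments are the bases of level $j+1$.

The central parts are at positive distance from each other and from all existing zones. We can therefore choose $s_{j+1}$ so small that the placement is possible, the new frames are pairwise disjoint and miss all existing zones, and

$$s_{j+1}\cdot\#\{\text{sites of levels }1,\dots,j\}\le1. \tag{EC.6}$$

Continue up to level $K$. All zones, over all levels, are then pairwise disjoint. Each gadget beyond level 1 has a unique *parent*, on whose tracks its base lies. All frames lie within $\sum_js_j/4\le1/64$ of the first base. In particular, they are at distance at least $1/64$ from the depot, and at Manhattan distance at most $3/32$.

**The home care instance.** Fix an integer $M\ge1+2\theta$, and let $\chi'=\zeta^q=0$. Type $j$ has

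$$e_j=s_j/K,\qquad h_j=1,\qquad T_j=\bar T,\qquad \hat J_j=J_j:=\bar TM^{K-j}.$$

Its referrals arise only at level-$j$ sites, at rate $1/(n^3J_j)$ per site. A level-$j$ gadget therefore receives referrals at rate $1/J_j$.

Represent each site by a nearest region center. Take the grid so fine that sites of the same level get different regions and all Manhattan displacements sum to at most $1/64$. Switching between sites and centers then changes the length of a tour by at most $1/32$. The instance satisfies (1).

### EC.2.2 Step 2

Call a type-$j$ referral *isolated* if its gadget receives no other referral on the same day or on the preceding $J_j-1$ days. Each gadget *selects* the site of its latest isolated referral, with a fixed arbitrary selection before the first. An isolated referral's site stays selected for at least $J_j$ days, because no other referral to that gadget during those days is isolated.

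The level-1 gadget is always *active*. Any other gadget is active if its parent is active and its base lies on the track of the parent's selected site.

Each morning, the policy updates the selections and accepts exactly the isolated referrals of active gadgets, starting their visits at once. It serves a visit if the patient's gadget is currently active, and diverts the visit otherwise. Thus it serves at most one patient per active gadget, at the selected site.

**Feasibility.** Let $L_j$ be the total length of the active level-$j$ bases. By (EC.5) and the construction, $L_{j+1}/L_j\in[1-1/K,\,1+1/K]$. Hence

$$s_1/3\le L_j\le3s_1.$$

Start with the first base and, level by level, replace each active base by its selected track. The resulting path contains the selected site of every active gadget and has length at most $(1+1/K)^Ks_1\le3/32$. Its Manhattan length is below $5/32$. Connecting it to the depot takes $3/32$, and moving to region centers adds at most $1/32$. Service takes at most $\sum_jL_j/K\le3/32$. The total is below $\chi=1/2$.

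**Benefit.** After the first $J_1$ days, a level-$j$ gadget receives an isolated referral on a given day with probability $\exp(-1)/J_j\ge1/(3J_j)$. Whether the gadget is active depends only on referrals to its ancestors, and is independent of this event. The expected service time accepted per day is therefore at least

$$\sum_j\frac{\mathbb E[L_j]}{s_j}\cdot\frac1{3J_j}\cdot J_je_j\ge\frac{s_1}9=\frac1{288}.$$

An accepted type-$j$ patient has a visit diverted only if an ancestor gadget receives a referral during the next $J_j-1$ days. Given the past, this has probability at most

$$\sum_{i<j}\frac{J_j}{J_i}\le\frac1{M-1}\le\frac1{2\theta}.$$

By (2),

$$B^*\ge\zeta^r/576. \tag{EC.7}$$

### EC.2.3 Step 3

For a site $z$ of level $j$, write $s_z=s_j$, and let $O_z$ be the closed disc of radius $s_zw/8$ around $z$.

**Lemma EC.5.** *Every closed polygonal curve $F$ that starts at the depot and has length at most 1 satisfies*

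$$\sum_{z:\,F\text{ meets }O_z}s_z\le451K.$$

*Proof.* For each site in the sum, choose a time at which $F$ is at a point $o\in O_z$. Take the maximal time interval around it during which $F$ stays in the cell of $z$. This *arc* has its endpoints $p,q$ on the boundary of the cell. Arcs of the same level have disjoint time intervals. We describe each arc in the coordinates of its unit gadget, centered at $z$, and distinguish two kinds.

*First kind: $p$ or $q$ is not on the bottom side of the cell.* At that endpoint $\psi\ge w/2$, while $\psi(o)\le w/4$. The function $\psi$ is 2-Lipschitz. So, after rescaling, $F$ has length at least $s_zw/8\ge s_z/(128K)$ inside the zone of $z$. All zones are disjoint, so these sites contribute at most $128K$.

*Second kind: both $p$ and $q$ are on the bottom side.* The point $o$ is at least $w/4$ above that side, and $|p-q|\le2b$. Reflecting $q$ in the horizontal line through $o$ gives

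$$|p-o|+|o-q|-|p-q|\ \ge\ \sqrt{|p-q|^2+w^2/4}-|p-q|\ \ge\ \frac{w^2}{20b}=\frac1{320K}.$$

Build a polygon inscribed in $F$, starting with the initial and final times. For $j=1,\dots,K$ in order, insert the times of $p$, $q$ and then $o$ for each level-$j$ arc of the second kind. No insertion shortens the polygon. If the arc contains no time inserted at an earlier level, inserting $o$ lengthens the polygon by at least $s_z/(320K)$. The final polygon has length at most 1, so these arcs contribute at most $320K$.

Each remaining level-$j$ arc of the second kind contains a time inserted at an earlier level. There are at most three such times per earlier site. By (EC.6), these arcs contribute at most 3 per level, and $3K$ in all. ∎

### EC.2.4 Step 4

Fix a catchment policy that accepts at site $z$ with probability $a_z$, and put $\nu_z=a_zn^{-3}$. The long-run average of $\mathbb E[H_t]$ is $\sum_zs_z\nu_z/K$.

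Fix a day later than $J_1+\bar T$. Let $X_z$ be the number of accepted candidates at $z$, and let $Y_z\le X_z$ be the number served. The $X_z$ are independent Poisson variables. At level $j$, their means are

$$m_z=\nu_z\,\frac{J_j+\bar T-1}{J_j}\le2\nu_z\le2n^{-3}.$$

Let $\beta=(\theta-1)/(2\theta)$. Call $z$ *good* if $m_z>0$ and $\mathbb E[Y_z]\ge\beta m_z$. Every other site has $\theta\,\mathbb E[Y_z]\le(\theta-1)\nu_z$. Hence

$$\sum_z\frac{s_z}K\big(\theta\,\mathbb E[Y_z]-(\theta-1)\nu_z\big)\le\frac\theta K\sum_{z\text{ good}}s_zm_z. \tag{EC.8}$$

Let $F$ be the closed polygon from the depot through the sites served on this day, in the order of service. Its length is at most $1/2+1/32\le1$. For a good site $z$, let $\bar m_z$ be the sum of $m_{z'}$ over the good sites $z'\in O_z$ of all levels. Call $z$ *crowded* if $\bar m_z\ge\beta/2$, and *sparse* otherwise.

**Crowded sites.** Let $\bar Y$ be the number of patients served at good sites in $O_z$. Then $\mathbb E[\bar Y]\ge\beta\bar m_z$. Also, $\bar Y$ is bounded by a Poisson variable of mean $\bar m_z$, so $\mathbb E[\bar Y^2]\le\bar m_z+\bar m_z^2$. By Cauchy–Schwarz,

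$$\mathbb P(F\text{ meets }O_z)\ge\mathbb P(\bar Y>0)\ge\frac{\beta^2\bar m_z}{1+\bar m_z}\ge\frac{\beta^3}3.$$

Taking expectations in Lemma EC.5 gives

$$\sum_{z\text{ crowded}}s_zm_z\le2n^{-3}\cdot\frac3{\beta^3}\cdot451K\le\frac{Cn^5}{\beta^3}. \tag{EC.9}$$

**Sparse sites.** Let $A_z$ be the event that a patient at $z$ is served and is the only accepted candidate at the good sites in $O_z$. By (3),

$$\mathbb P(A_z)\ge\mathbb E[Y_z]-m_z\bar m_z\ge\beta m_z/2.$$

Shortcut $F$ so that it stops only at the depot and at the good sites served. On $A_z$, the next stop after $z$ lies outside $O_z$. The leg leaving $z$ then has length at least $s_zw/8=s_z/(128n^5)$. These legs are distinct and have total length at most 1. Taking expectations gives

$$\sum_{z\text{ sparse}}s_zm_z\le\frac{256n^5}\beta. \tag{EC.10}$$

By (EC.9) and (EC.10), the right-hand side of (EC.8) is at most $C\theta\beta^{-3}n^{-3}$ on every sufficiently late day. Averaging in (2) yields

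$$B^c\le C\theta\beta^{-3}\,\zeta^rK^{-3/8}.$$

Together with (EC.7), this proves Theorem 2. ∎
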